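\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Online Game with Coupled Constraints and Average-Feasible Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online games with coupled constraints, the players must respect the constraints only on average, whereas the deviation against which regret is measured must respect them in every round. This paper asks what can be achieved when the deviation, too, need only be feasible on average. For $N$ players sharing any number of resources with time-varying capacities, the smallest rate of constraint violation compatible with sublinear regret is shown to equal the value of an optimal control problem. A decentralized algorithm attains this rate with $\mathcal O(\sqrt T)$ regret, and no centralized or randomized algorithm has a smaller rate. Two sharp constants follow when the total capacity is constant. With sublinear violation, the largest fraction of the best deviation's gain that can be secured for every player is $\ln N/(N-1)$. To secure the whole gain, the capacity must be overused by a fraction that equals $1-2/e$ for two players and increases to $2(1-e^{-1/2})^2\approx0.31$ as $N\to\infty$. It is also shown that convergence to the variational equilibrium rules out every positive fraction, and that the constants are unchanged under bandit feedback.
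\end{abstract}

\begin{IEEEkeywords}
Online game, coupled constraints, decentralized learning, competitive ratio, bandit feedback.
\end{IEEEkeywords}

\section{Introduction}
Noncooperative games with coupled constraints describe selfish agents who draw on common resources, such as bandwidth, energy or market capacity. Their standard solution concept is the \emph{generalized Nash equilibrium} (GNE), at which no player can gain by a deviation that fits into the capacity left by the others \cite{facchinei}. When costs are unknown or change over time, performance is instead measured by each player's \emph{regret} and by the accumulated \emph{constraint violation}.

Pricing schemes that steer learning agents to a GNE were analyzed in \cite{tampubolon}, and time-varying costs under fixed constraints were treated in \cite{lu}. Meng, Li, Hong, Chen and Wang \cite{meng} let the constraints vary as well. They reported sublinear regret and violation for a decentralized primal-dual method, together with convergence to the variational GNE when the game settles to a strongly monotone limit.

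The two criteria in \cite{meng} apply different standards. The players may exceed the capacity in one round and make up for it in another. A deviation, however, counts only if it is feasible against the opponents' actions in \emph{every} round. One round in which the opponents use the whole capacity therefore removes every resource-consuming deviation from the benchmark, even if the resource lies idle for the rest of the game. It is natural to ask what happens when the deviation is held to the same standard as the play.

For a single learner, average-feasible benchmarks are well studied. Sublinear regret and violation are incompatible when an adversary chooses the constraints \cite{mannor}. One can then restrict the benchmark \cite{liakopoulos,braverman} or accept a competitive ratio \cite{balseiro,immorlica,castiglioni,fikioris}. These results do not settle the question for games, where a player's constraint is moved by other players who follow the same algorithm and need guarantees of their own. For static games, deviations that are feasible in expectation define the constrained coarse correlated equilibria of \cite{phi}, whose computational complexity is studied in \cite{phi,complexity}. In the online problem, the guarantee immediately available comes from splitting the capacity equally, which secures a fraction $1/N$ of the best deviation's gain. To our knowledge, neither a better guarantee nor a lower bound in terms of $N$ has been given.

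In this paper, the question is answered for resource constraints with fixed usage functions and time-varying capacities, a class that contains the Nash--Cournot example of \cite{meng}. The contributions are the following.
\begin{itemize}
\item[1)] Suppose a deviation may claim a fraction $\theta\in(0,1]$ of the capacity that the others leave unused on average. The minimax violation rate under sublinear regret is identified exactly, and a decentralized algorithm attains it (Theorems \ref{thm1} and \ref{thm2}).
\item[2)] Both ends of this trade-off are computed. The largest $\theta$ with sublinear violation, which is also the best competitive ratio, solves a scalar equation and equals $\ln N/(N-1)$ for constant capacity (Theorem \ref{thm3}). For $\theta=1$ and constant capacity, an overuse of $2(1-e^{-1/2})^2$ suffices for all numbers of players and resources, and no smaller constant does (Theorem \ref{thm4}).
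\item[3)] Algorithms that converge to the variational GNE are shown to have competitive ratio zero (Theorem \ref{thm5}). The optimal violation rate is also attained with payoff information only (Theorem \ref{thm6}).
\end{itemize}

Section \ref{sec2} sets up the problem and Section \ref{sec3} contains the main results. Equilibrium tracking and bandit feedback are treated in Sections \ref{sec4} and \ref{sec5}. Section \ref{sec6} evaluates the bounds on an example, and Section \ref{sec7} concludes.

\emph{Notations.} Let $[N]:=\{1,\ldots,N\}$, and let $\one$ be the all-ones vector. Vector inequalities and the positive part $[\cdot]_+$ are taken entrywise. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $P_X$ is the Euclidean projection onto $X$. Differential relations hold almost everywhere.

\section{Preliminaries}\label{sec2}
\subsection{Graph Theory}
The players exchange messages over an undirected graph on $[N]$ with nonnegative weight matrix $A=(a_{ij})$. Here $a_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.
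\begin{assumption}\label{as1}
The graph is connected, and $A$ is symmetric and stochastic.
\end{assumption}
It follows that $\sigma:=\|A-\one\one^\top/N\|<1$ in the spectral norm.

\subsection{Problem Formulation}
There are $N\ge2$ players, $m$ resources and a known horizon $T$. In round $t$, player $i$ chooses $x_{i,t}\in\Omega_i\subset\mathbb R^{n_i}$ and pays $J_{i,t}(x_{i,t},x_{-i,t})$, where $x_{-i,t}$ collects the other actions. The coupled constraint is
\[
g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\le0,\qquad g_{i,t}(x_i):=c_i(x_i)-b_{i,t}.
\]
Player $i$ knows its usage function $c_i:\Omega_i\to\mathbb R^m_+$. After acting, it observes its local capacity $b_{i,t}\in\mathbb R^m_+$ and a subgradient $V_{i,t}$ of $J_{i,t}(\cdot,x_{-i,t})$ at $x_{i,t}$. The total capacity is $B_t:=\sum_ib_{i,t}$.

\begin{assumption}\label{as2}
Each $\Omega_i$ is compact and convex, $0\in\Omega_i$, and $c_i(0)=0$. The entries of $c_i$ and the functions $J_{i,t}(\cdot,x_{-i})$ are convex and $M$-Lipschitz, $J_{i,t}$ is measurable, and $\|V_{i,t}\|\le M$. The quantities $\|x_i\|$, $|J_{i,t}(x)|$ and $\|g_{i,t}(x_i)\|_\infty$ are at most $L$. Finally, $B_t\in[\rho,1]^m$ for some $\rho\in(0,1]$.
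\end{assumption}

The action $0$ means abstention, and the upper bound $1$ on the capacity is a choice of units. No monotonicity is assumed. The constraint violation is
\[
R_g(T):=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|_\infty,
\]
which is the measure of \cite{meng} up to the choice of norm.

The capacity that the others leave to player $i$ on average is
\[
\ell_i:=\frac1T\sum_{t=1}^T\Big(B_t-\sum_{j\ne i}c_j(x_{j,t})\Big).
\]
A fixed deviation $y$ satisfies $\sum_tg_t(y,x_{-i,t})\le0$ exactly when $c_i(y)\le\ell_i$. For $\theta\in(0,1]$, define
\begin{align*}
Y_i^\theta&:=\{y\in\Omega_i: c_i(y)\le\theta[\ell_i]_+\},\\
Reg_i^\theta(T)&:=\max_{y\in Y_i^\theta}\sum_{t=1}^T\big[J_{i,t}(x_t)-J_{i,t}(y,x_{-i,t})\big].
\end{align*}
The positive part keeps abstention available, so the benchmark is never empty. The set $Y_i^1$ contains every average-feasible deviation, and hence the benchmark set of \cite{meng}.

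One may also discount the gain of a deviation instead of its usage. With $G_{i,t}(x):=J_{i,t}(0,x_{-i})-J_{i,t}(x)$, put
\[
\overline{Reg}_i^\theta(T):=\max_{y\in Y_i^1}\sum_{t=1}^T\big[\theta G_{i,t}(y,x_{-i,t})-G_{i,t}(x_t)\big].
\]
If $y\in Y_i^1$, convexity gives $\theta y\in Y_i^\theta$ and $G_{i,t}(\theta y,\cdot)\ge\theta G_{i,t}(y,\cdot)$. Therefore
\begin{equation}\label{eq:compare}
\overline{Reg}_i^\theta(T)\le Reg_i^\theta(T).
\end{equation}

An algorithm is \emph{$\theta$-no-regret} on a class of games if $\E[Reg_i^\theta(T)]\le o(T)$ uniformly over the players and the class. It is \emph{$\theta$-competitive} if the same holds for $\overline{Reg}_i^\theta(T)$. Its \emph{violation rate} is $\liminf_{T\to\infty}\sup\E[R_g(T)]/T$, with the supremum over the class. Games are fixed before play, and expectations refer to the algorithm's randomness.

All lower bounds concern the class $\mathcal S_\rho$ of games with $m=1$, $\Omega_i=[0,1]$, $c_i(x_i)=x_i$ and $L=M=1$. They hold for every algorithm, including centralized and randomized ones that see all data of rounds $1,\ldots,t$ before acting in round $t$.

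\subsection{Fluid Paths}
A \emph{fluid path} is an absolutely continuous map $(u,U):[0,1]\to\mathbb R^N\times\mathbb R$ with $u(0)=0$ and $U(0)=1$ such that, with $S:=\sum_iu_i$,
\begin{equation}\label{eq:fluid}
0\le u_i'\le\theta[U-S+u_i]_+,\qquad 0\le-U'\le1-\rho .
\end{equation}
Here $u_i(s)$ is the normalized usage of player $i$ in the first $sT$ rounds, and $U(s)$ is the largest average capacity that is still possible. Thus $U-S+u_i$ is the largest value that $\ell_i$ can still take, and it is nonincreasing. Define
\begin{equation}\label{eq:value}
v_N(\theta,\rho):=\sup\big\{[S(1)-U(1)]_+:\ (u,U)\text{ is a fluid path}\big\}.
\end{equation}

\section{Regret Minimization}\label{sec3}
The set $Y_i^\theta$ is not known before the end of the game. In Algorithm \ref{alg1}, each player keeps available every action that may still belong to it, and essentially no other. This requires only the accumulated constraint value, which is tracked by dynamic average consensus \cite{zhu}. The action update is online gradient descent \cite{zinkevich}. Projection onto shrinking sets was used for per-round benchmarks in \cite{vaze}. Spending just enough to be safe against the worst continuation is the threat-based principle of \cite{elyaniv}.

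\begin{algorithm}[!htbp]
\caption{Decentralized Gradient Descent with Leftover Tracking}\label{alg1}
\textbf{Initialization:} Set $x_{i,1}=0$, $q_{i,1}=z_{i,1}=0\in\mathbb R^m$ and $\Delta:=N^{3/2}L/(1-\sigma)$.

\textbf{Iteration:} After round $t$, player $i$ computes
\begin{align*}
q_{i,t+1}&=\sum_{j=1}^Na_{ij}q_{j,t}+g_{i,t}(x_{i,t}),\qquad z_{i,t+1}=z_{i,t}+c_i(x_{i,t}),\\
\hat\ell_{i,t+1}&=\frac1T\big[(T-t+\Delta)\one-Nq_{i,t+1}+z_{i,t+1}\big],\\
X_{i,t+1}&=\{x\in\Omega_i: c_i(x)\le\theta[\hat\ell_{i,t+1}]_+\},\\
x_{i,t+1}&=P_{X_{i,t+1}}(x_{i,t}-\alpha V_{i,t}).
\end{align*}
\end{algorithm}

The vector $\hat\ell_{i,t}$ estimates
\[
\ell_{i,t}:=\one-\frac1T\sum_{t'<t}\Big(\one-B_{t'}+\sum_{j\ne i}c_j(x_{j,t'})\Big).
\]
The analysis rests on two lemmas.

\begin{lemma}\label{lem1}
Under Assumptions \ref{as1} and \ref{as2}, for $2\le t\le T+1$,
\[
\ell_i\le\ell_{i,t}\le\hat\ell_{i,t}\le\ell_{i,t}+\frac{2\Delta}T\one .
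\]
\end{lemma}
\emph{Proof:} See Appendix \ref{A}.\done

\begin{lemma}\label{lem2}
Let Assumption \ref{as2} hold and let $\epsilon\ge0$. If a sequence of play satisfies $c_i(x_{i,t})\le\theta[\ell_{i,t}]_++\epsilon\one$ for all $i$ and $t$, then
\[
R_g(T)\le\big(v_N(\theta,\rho)+N\epsilon\big)T+N^2(L+1).
\]
\end{lemma}
\emph{Proof:} See Appendix \ref{B}.\done

\begin{theorem}\label{thm1}
Under Assumptions \ref{as1} and \ref{as2}, Algorithm \ref{alg1} with $\alpha=L/(M\sqrt T)$ satisfies, for all $i\in[N]$,
\[
Reg_i^\theta(T)\le LM\sqrt T,\qquad R_g(T)\le v_N(\theta,\rho)\,T+2N\Delta+N^2(L+1).
\]
\end{theorem}
\emph{Proof:} By Lemma \ref{lem1}, every $y\in Y_i^\theta$ lies in every $X_{i,t+1}$. Since projections are nonexpansive,
\[
2\alpha\langle V_{i,t},x_{i,t}-y\rangle\le\|x_{i,t}-y\|^2-\|x_{i,t+1}-y\|^2+\alpha^2M^2 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\langle V_{i,t},x_{i,t}-y\rangle\le LM\sqrt T,
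\end{equation}
and the regret bound follows from convexity. The violation bound is Lemma \ref{lem2} with $\epsilon=2\Delta/T$.\done

The order $\sqrt T$ is optimal even without constraints \cite{abernethy}. The coefficient of $T$ in the violation bound is optimal as well.

\begin{theorem}\label{thm2}
Every $\theta$-no-regret algorithm on $\mathcal S_\rho$ has violation rate at least $v_N(\theta,\rho)$. If the algorithm does not depend on $T$, its violation rate is at least $[N\theta-\rho]_+$.
\end{theorem}
\emph{Proof:} See Appendix \ref{C}.\done

\begin{remark}
The games in the proof have smooth costs and change a number of times that does not grow with $T$. For $\rho=1$, their constraint is the fixed inequality $\sum_ix_i\le1$, which a single learner would handle by projection. The obstruction therefore comes from sharing. The second bound is attained by gradient descent with decaying stepsizes under the fixed caps $c_i(x_i)\le\theta\one$. Hence fixed caps can be improved only when the horizon is known.
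\end{remark}

It remains to evaluate $v_N$. For $\gamma>0$, let
\[
\Phi(\gamma):=\frac{\rho e^\gamma}N+(1-\rho)\frac{e^\gamma-1}\gamma .
\]
This function is strictly increasing, with $\Phi(0^+)<1\le\Phi(\ln N)$. So there is a unique $\theta^*\in(0,\ln N/(N-1)]$ with $\Phi((N-1)\theta^*)=1$.

\begin{theorem}\label{thm3}
One has $v_N(\theta,\rho)=0$ if and only if $\theta\le\theta^*$. Moreover, if $\theta>\theta^*$, then every $\theta$-competitive algorithm on $\mathcal S_\rho$ has a positive violation rate.
\end{theorem}
\emph{Proof:} See Appendix \ref{D}.\done

\begin{corollary}\label{cor1}
For $\rho=1$, the best competitive ratio compatible with sublinear violation is
\[
\theta^*=\frac{\ln N}{N-1}.
\]
Algorithm \ref{alg1} attains it with $\mathcal O(\sqrt T)$ regret and $\mathcal O(1)$ violation.
\end{corollary}
\emph{Proof:} Here $\Phi(\gamma)=e^\gamma/N$. Apply (\ref{eq:compare}) and Theorems \ref{thm1} and \ref{thm3}.\done

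The case $\theta=1$ is harder, because running all players at full rate does not in general maximize the overuse. The key is a sharp bound on the Euclidean norm of a fluid path. Put $\tau_1:=1$ and $\tau_n:=\ln n/(n-1)$ for integers $n\ge2$. For $0\le s\le\tau_n$, define
\[
h_1(s):=se^{-s},\qquad h_n(s):=\frac{\sqrt n}{n-1}\big(e^{-s}-e^{-ns}\big)\quad(n\ge2),
\]
and set $h_n(s):=h_n(\tau_n)$ for $s>\tau_n$. Since $h_n''<0$ on $[0,\tau_n)$ and $h_n'(\tau_n)=0$, each $h_n$ is concave and nondecreasing.

\begin{lemma}\label{lem3}
If $\theta=\rho=1$, then every fluid path satisfies $\|u(\tau)\|\le e^\tau\sup_{n\ge1}h_n(\tau)$ for all $\tau\in[0,1]$.
\end{lemma}
\emph{Proof:} See Appendix \ref{E}.\done

\begin{theorem}\label{thm4}
The sequence $v_N(1,1)$ is nondecreasing in $N$, and
\[
v_2(1,1)=1-\frac2e\approx0.2642,\qquad\lim_{N\to\infty}v_N(1,1)=2\big(1-e^{-1/2}\big)^2\approx0.3096 .
\]
\end{theorem}
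\emph{Proof:} See Appendix \ref{F}.\done

\begin{remark}
With constant capacity, every player can thus have $\mathcal O(\sqrt T)$ regret against all average-feasible deviations while each resource is asymptotically overused by less than $31\%$. Fixed caps would need $N$ times the capacity for the same regret guarantee. The worst case in the limit has three stages. Two players consume alone for half of the horizon, a crowd then exhausts the remaining capacity in a short burst, and the two players resume.
\end{remark}

\begin{remark}\label{rem:mean}
Both criteria depend on the capacities only through $\sum_tB_t$. If this sum is known in advance, each $b_{i,t}$ may be replaced by $\sum_tB_t/(NT)$, and the results for $\rho=1$ apply after rescaling. For fixed $\rho<1$, the root of $\Phi=1$ stays bounded as $N\to\infty$. Unpredictable capacity therefore removes the factor $\ln N$.
\end{remark}

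\section{Tracking Nash Equilibria}\label{sec4}
In \cite{meng}, one algorithm is designed both for low regret and for convergence to the variational GNE. Under the present benchmark these goals conflict, however much violation is allowed. Consider the static two-player game $\Gamma^0\in\mathcal S_1$ with
\[
J_1(x)=\frac{(x_1-3)^2}{20},\qquad J_2(x)=\frac{(x_2-1)^2}{20},\qquad x_1+x_2\le1 .
\]
Its pseudo-gradient $F(x)=(x_1-3,\,x_2-1)/10$ is strongly monotone. Its variational GNE is $x^*=(1,0)$, because $\langle F(x^*),x-x^*\rangle=(2-2x_1-x_2)/10\ge0$ for every feasible $x$.

\begin{theorem}\label{thm5}
Suppose that an algorithm satisfies $\E\|\frac1T\sum_tx_t-x^*\|\to0$ on $\Gamma^0$. Then, on a game in $\mathcal S_1$ whose costs change once, for every $\theta\in(0,1]$,
\[
\max_i\E\big[\overline{Reg}_i^\theta(T)\big]\ge\frac{\theta T}{110}-o(T).
\]
\end{theorem}
\emph{Proof:} See Appendix \ref{G}.\done

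\begin{remark}
The hypothesis is the type of convergence stated in \cite[Theorem 3]{meng}. There is no contradiction with the regret bounds there. At $x^*$, the common price leaves nothing to player 2. The per-round benchmark then allows this player no deviation, even if the capacity is later left idle.
\end{remark}

\section{Payoff-Based Learning}\label{sec5}
Suppose now that each player observes the value of its cost in place of a subgradient.
\begin{assumption}\label{as3}
Each $\Omega_i$ contains a known ball with center $o_i$ and radius $r>0$.
\end{assumption}
For $\delta\in(0,r]$, put $\pi_i(x):=(1-\delta/r)x+(\delta/r)o_i$. Then $\pi_i(x)+\delta w\in\Omega_i$ whenever $x\in\Omega_i$ and $\|w\|\le1$. Algorithm \ref{alg2} combines this shrinkage, also used in \cite{meng}, with the one-point estimator of \cite{flaxman}. All leftovers, regrets and violations now refer to the played actions $\hat x_{i,t}$.

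\begin{algorithm}[!htbp]
\caption{Payoff-Based Descent with Leftover Tracking}\label{alg2}
\textbf{Initialization:} As in Algorithm \ref{alg1}, with $\delta=rT^{-1/4}$ and stepsize $\delta/(n_i\sqrt T)$ for player $i$.

\textbf{Iteration:} Player $i$ draws $w_{i,t}$ independently and uniformly from the unit sphere and plays $\hat x_{i,t}=\pi_i(x_{i,t})+\delta w_{i,t}$. It then performs the update of Algorithm \ref{alg1}, evaluating $g_{i,t}$ and $c_i$ at $\hat x_{i,t}$ in the first line and replacing $V_{i,t}$ by
\[
\hat V_{i,t}:=\Big(1-\frac\delta r\Big)\frac{n_i}\delta J_{i,t}(\hat x_t)\,w_{i,t}.
\]
\end{algorithm}

\begin{theorem}\label{thm6}
Under Assumptions \ref{as1}--\ref{as3}, Algorithm \ref{alg2} satisfies $\E[Reg_i^\theta(T)]\le\mathcal O(T^{3/4})$ for all $i$. On every sample path, $R_g(T)\le v_N(\theta,\rho)T+\mathcal O(T^{3/4})$.
\end{theorem}
\emph{Proof:} See Appendix \ref{H}.\done

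Consequently, the constants in Corollary \ref{cor1} and Theorem \ref{thm4} are also the optimal ones for bandit feedback. No optimality is claimed for the exponent $3/4$.

\section{A Numerical Example}\label{sec6}
The numbers in this section are evaluations of the formulas above, not simulations. The Nash--Cournot game of \cite{meng} has $N=20$ firms, quantities $x_i\in[0,30]$ and local capacities $2+\sin(t/12)$. Dividing the constraint by $60$ gives $c_i(x_i)=x_i/60$ and $\rho=1/3$.

Suppose the firms know only the range of the capacity. An equal split of the smallest capacity guarantees the ratio $\rho/N\approx0.017$. The equation $\Phi(\gamma)=1$ has the root $\gamma\approx0.702$, so Algorithm \ref{alg1} guarantees $\theta^*\approx0.037$. If the mean capacity is known, Remark \ref{rem:mean} raises these ratios to $0.05$ and $\ln20/19\approx0.158$. In that case the firms may instead take $\theta=1$ and have no regret, at an asymptotic overuse below $31\%$.

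\section{Conclusion}\label{sec7}
This paper studied online games in which the play and the deviations are both required to be feasible only on average. The minimax violation rate was identified and attained by a decentralized algorithm, under gradient or bandit feedback. Its two extreme cases give the constants $\ln N/(N-1)$ and $2(1-e^{-1/2})^2$. A closed form of $v_N(\theta,\rho)$ for all parameters is not obtained here, and time-varying usage functions are not covered.

\appendices
\section{Proof of Lemma \ref{lem1}}\label{A}
The sequence $\ell_{i,t}$ is nonincreasing in $t$ and $\ell_{i,T+1}=\ell_i$, which gives the first inequality.

Fix a resource. Since $A$ is doubly stochastic, $\sum_jq_{j,t}=\sum_{t'<t}g_{t'}(x_{t'})$. The vector $e_t:=(q_{i,t}-\frac1N\sum_jq_{j,t})_{i\in[N]}$ satisfies $e_1=0$ and $\|e_{t+1}\|\le\sigma\|e_t\|+\sqrt NL$. Hence $N\|e_t\|\le\Delta$. The definitions give $T(\hat\ell_{i,t}-\ell_{i,t})=\Delta-N(e_t)_i\in[0,2\Delta]$.\done

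\section{Proof of Lemma \ref{lem2}}\label{B}
Fix a resource. Since $c_j=g_{j,t}+b_{j,t}\le L+1$, one has $\ell_{i,t}-\ell_{i,t+1}\le N(L+1)/T$. With $\epsilon':=\epsilon+N(L+1)/T$, it follows that
\[
\tilde c_{i,t}:=[c_i(x_{i,t})-\epsilon']_+\le\theta[\ell_{i,t+1}]_+ .
\]
Define $(u,U)$ by $u(0)=0$, $U(0)=1$, and $u_i'=\tilde c_{i,t}$, $U'=B_t-1$ on $((t-1)/T,t/T)$. On this interval $U-S+u_i\ge\ell_{i,t+1}$, so $(u,U)$ is a fluid path. Since $U(1)=\frac1T\sum_tB_t$,
\[
\frac1T\sum_{t=1}^Tg_t(x_t)\le S(1)-U(1)+N\epsilon'\le v_N(\theta,\rho)+N\epsilon'.
\]
This is the claimed bound.\done

\section{Proof of Theorem \ref{thm2}}\label{C}
The algorithm will be forced to follow an arbitrary fluid path $(u,U)$. Phases with growing stakes that may end at any time are a familiar device for budget lower bounds \cite{balseiro,immorlica}. Here the possible ending is that all players but one withdraw.

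\emph{Step 1: the games.} Fix an integer $K\ge N$. Put $\eta:=K^{-2}$ and, for $j\in[K]$,
\[
I_j:=\{t:(j-1)T/K<t\le jT/K\},\qquad w_j:=\eta^{K+1-j}.
\]
Below, $o(1)$ denotes deterministic terms that vanish as $T\to\infty$ with $K$ fixed. Let $p_{ij}$ and $\beta_j$ be the means of $u_i'$ and $1+U'$ over $[(j-1)/K,j/K]$. Then $\beta_j\in[\rho,1]$. Since $U-S+u_i$ is nonincreasing,
\begin{equation}\label{eq:target}
0\le p_{ij}\le\theta[\Lambda_{ij}]_+,\qquad\Lambda_{ij}:=1-\frac1K\sum_{h<j}\Big(1-\beta_h+\sum_{l\ne i}p_{lh}\Big).
\end{equation}

In the \emph{main game}, $J_{i,t}(x)=\frac12w_j(x_i-p_{ij})^2$ and $b_{i,t}=\beta_j/N$ for $t\in I_j$. The \emph{branch} $(i,j)$ agrees with it up to the end of $I_j$. Afterwards $J_{i,t}=0$, $J_{l,t}(x)=x_l$ for $l\ne i$, and all local capacities equal $1/N$. These games belong to $\mathcal S_\rho$. The play up to the end of $I_j$ has the same law in the branch as in the main game. For the main game, set
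\[
e_{ij}:=\frac1T\E\sum_{t\in I_j}(x_{i,t}-p_{ij})^2,\qquad E_j:=\sum_{h\le j}\sum_{i=1}^Ne_{ih},\qquad E_0:=0 .
\]

\emph{Step 2: the other players withdraw.} In branch $(i,j)$, let $\xi_l:=\frac1T\sum_{t>jT/K}x_{l,t}\in[0,1]$ for $l\ne i$. Comparison with $y=0$ gives $Reg_l^\theta(T)\ge(\xi_l-\eta)T$. Hence
\begin{equation}\label{eq:withdraw}
\E[\xi_l]\le\eta+o(1).
\end{equation}

\emph{Step 3: player $i$ must be near its target.} In the same branch, each round of $I_j$ lowers $\ell_{i,t}$ by at most $N/T$. Therefore $\ell_i\ge\Lambda_{ij}-D$, where
\[
D:=\frac1T\sum_{h<j}\sum_{t\in I_h}\sum_{l\ne i}|x_{l,t}-p_{lh}|+\frac NK+\sum_{l\ne i}\xi_l+o(1)\ge0 .
\]
The Cauchy--Schwarz inequality and (\ref{eq:withdraw}) give $\E[D^2]\le3NE_{j-1}+6N^2/K^2+o(1)$.

By (\ref{eq:target}), the action $y:=[p_{ij}-D]_+$ belongs to $Y_i^\theta$, and $|y-p_{ij}|\le D$. The weights before $I_j$ are at most $\eta w_j$, so
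\[
Reg_i^\theta(T)\ge\frac{w_j}2\Big[\sum_{t\in I_j}(x_{i,t}-p_{ij})^2-|I_j|D^2-\eta T\Big].
\]
Taking expectations yields
\begin{equation}\label{eq:force}
e_{ij}\le\frac{3N}KE_{j-1}+\frac{6N^2}{K^3}+\frac1{K^2}+o(1).
\end{equation}

\emph{Step 4: conclusion.} Summing (\ref{eq:force}) over $i$ gives $E_j\le(1+3N^2/K)E_{j-1}+7N^3/K^2+o(1)$. Thus $E_K\le7N^3e^{3N^2}/K+o(1)$. In the main game, the Cauchy--Schwarz inequality gives
\[
\frac1T\E[R_g(T)]\ge S(1)-U(1)-\sqrt{NE_K}-o(1).
\]
Let $T\to\infty$, then $K\to\infty$, and take the supremum over fluid paths. This proves the first claim.

The derivation of (\ref{eq:force}) used only (\ref{eq:target}), so it applies to $j=1$ with $p_{i1}=\theta$ and $\beta_1=\rho$. The mean of $\E[(x_{i,t}-\theta)^2]$ over $I_1$ is then at most $6N^2/K^2+1/K+o(1)$. An algorithm that does not depend on the horizon plays the same way when the game ends with $I_1$. Take $T=KT'$, and let $T'\to\infty$ and then $K\to\infty$. This shows that its violation rate is at least $N\theta-\rho$.\done

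\section{Proof of Theorem \ref{thm3}}\label{D}
Put $\gamma:=(N-1)\theta$. For any $U$ as in (\ref{eq:fluid}), Fubini's theorem gives
\begin{equation}\label{eq:integral}
\int_0^1e^{\gamma s}(\theta U-U')\,ds=\frac{e^\gamma-1}{N-1}+\int_0^1(-U')\frac{Ne^{\gamma s}-e^\gamma}{N-1}\,ds .
\end{equation}
When $-U'\equiv1-\rho$, the right-hand side equals $1+\frac N{N-1}(\Phi(\gamma)-1)$.

\emph{Case $\theta\le\theta^*$.} Here $e^\gamma\le N$, so (\ref{eq:integral}) is largest when $-U'\equiv1-\rho$. It is therefore at most $1$.

Suppose that a fluid path has $S(1)>U(1)$. Let $\tau<1$ be the first zero of $H:=U-S$. On $[0,\tau]$, the arguments of the positive parts in (\ref{eq:fluid}) are nonnegative. Hence $S'\le\theta(NU-(N-1)S)=\theta U+\gamma H$. Since $\theta U-U'\ge\theta\rho>0$,
\[
0=e^{\gamma\tau}H(\tau)\ge1-\int_0^\tau e^{\gamma s}(\theta U-U')\,ds>0 .
\]
This contradiction proves $v_N(\theta,\rho)=0$.

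\emph{Case $\theta>\theta^*$.} Take a $\theta$-competitive algorithm. Use the phases and branches of Appendix \ref{C}, but with the main game $J_{i,t}(x)=-w_jx_i$ and $b_{i,t}=\rho/N$ for $t\in I_j$. Comparison with $y=0$ again gives (\ref{eq:withdraw}). Put
\[
U(s):=1-(1-\rho)s,\qquad s_{ij}:=\frac1T\E\sum_{t\le jT/K}x_{i,t},\qquad S_j:=\sum_is_{ij}.
\]
In branch $(i,j)$,
\[
\E[\ell_i]\ge U\Big(\frac{j-1}K\Big)-S_{j-1}+s_{i,j-1}-\frac NK-N\eta-o(1).
\]
The choice $y=[\ell_i]_+\in Y_i^1$ gives
\[
\overline{Reg}_i^\theta(T)\ge w_j\Big[\theta|I_j|\ell_i-\sum_{t\in I_j}x_{i,t}-\eta T\Big].
\]
Taking expectations and summing the resulting inequalities over $i$ yields
\[
S_j\ge\Big(1-\frac\gamma K\Big)S_{j-1}+\frac{\theta N}KU\Big(\frac{j-1}K\Big)-\frac{3N^2}{K^2}-o(1).
\]
Since $0\le1-\gamma/K\le1$, the number $S_K+3N^2/K+o(1)$ dominates the $K$-step Euler approximation of $\bar S(1)$, where $\bar S'=\theta NU-\gamma\bar S$ and $\bar S(0)=0$. Let $T\to\infty$ and then $K\to\infty$. By (\ref{eq:integral}), the violation rate is at least
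\[
\bar S(1)-U(1)=\frac{Ne^{-\gamma}}{N-1}\big(\Phi(\gamma)-1\big)>0 .
\]
Algorithm \ref{alg1} is $\theta$-competitive, so Theorem \ref{thm1} also gives $v_N(\theta,\rho)>0$.\done

\section{Proof of Lemma \ref{lem3}}\label{E}
Once $S\ge1$, one has $u_i'\le u_i$, so $e^{-s}\|u(s)\|$ no longer increases. As each $h_n$ is nondecreasing, it suffices to treat the case $0<S(\tau)\le1$.

\emph{Step 1: all players may be assumed to finish together at full rate.} Let $f_i(y):=-1+\sum_{j\ne i}[y_j]_+$. The reversed path $y(s):=u(\tau-s)$ satisfies $y'\ge f(y)$. Let $\bar y$ solve $\bar y'=f(\bar y)$ with $\bar y(0)=u(\tau)$. The function $\psi:=\sum_i[\bar y_i-y_i]_+$ satisfies $\psi(0)=0$ and $\psi'\le N\psi$. Thus $\bar y\le y$ on $[0,\tau]$. In particular, $\bar y(\tau)\le0$ and $\sum_j[\bar y_j]_+\le1$, so every $\bar y_i$ is nonincreasing.

Let $\tau'\le\tau$ be the first time at which $\bar y\le0$, and put $\bar u(s):=[\bar y(\tau'-s)]_+$. This path runs from $0$ to $u(\tau)$ in time $\tau'$. Let $n(s)$ be the number of its positive entries, and write $S$ for their sum from now on. Then $n$ is nondecreasing, and $n(s)\ge1$ for $s>0$. Each positive entry satisfies $\bar u_i'=1-S+\bar u_i$. Hence
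\begin{equation}\label{eq:S}
S'=n(1-S)+S,\qquad S(0)=0,
\end{equation}
and $(e^{-2s}\|\bar u\|^2)'=2e^{-2s}S(1-S)$. Extend $n$ as a constant beyond $\tau'$, and extend $S$ by (\ref{eq:S}). Then
\[
e^{-2\tau}\|u(\tau)\|^2\le I[n]:=\int_0^\tau2e^{-2s}S[1-S]_+\,ds .
\]
For any control $n\ge1$, the solution of (\ref{eq:S}) has slope at least $1$ until it reaches $1$, and stays above $1$ afterwards. The constant control $n\equiv k$ reaches $1$ at time $\tau_k$ and gives $I=h_k(\tau)^2$. It remains to show that no nondecreasing integer control beats all constant ones.

\emph{Step 2: one switch is enough.} View a control as a function of the level $S\in[0,1]$. The time needed to reach level $\zeta$ is
\[
\Theta_n(\zeta)=\int_0^\zeta\frac{dz}{n(z)(1-z)+z},
\]
and $\Theta_n(1/2)\in(0,1/2]$. Consider the constant control $1$, together with the controls that switch from some $k\ge1$ to $k+1$ at a level in $[0,1/2)$. By continuity, their times to reach $1/2$ cover $(0,1/2]$. Choose one of them, $\tilde n$, with $\Theta_{\tilde n}(1/2)=\Theta_n(1/2)$, and let $\tilde S$ be its solution.

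There is a level $\zeta_1\le1/2$ such that $n\le\tilde n$ below $\zeta_1$ and $n\ge\tilde n$ above it. Indeed, once $n>\tilde n$, integrality gives $n\ge\max\tilde n$ from then on. If this never happens below $1/2$, equality of the times forces $n=\tilde n$ almost everywhere there, and $\zeta_1=1/2$ works.

Thus $\Theta_n-\Theta_{\tilde n}$ is nondecreasing up to $\zeta_1$ and nonincreasing afterwards. It vanishes at $0$ and $1/2$, so it is nonnegative on $[0,1/2]$ and nonpositive on $[1/2,1]$. Therefore $\min\{\tilde S,1\}$ always lies between $\min\{S,1\}$ and $1/2$, which gives $I[n]\le I[\tilde n]$.

\emph{Step 3: switching does not help.} Fix $k\ge1$, and let $I(\kappa)$ be the value when the switch to $k+1$ occurs at time $\kappa$. Put $\bar\kappa:=\min\{\tau,\tau_k\}$. Then $I(0)=h_{k+1}(\tau)^2$, and $I(\kappa)=h_k(\tau)^2$ for $\kappa\ge\bar\kappa$.

For $0<\kappa<\bar\kappa$, let $\zeta=\zeta(\kappa)<1$ be the level at the switch, and put $D:=(k+1)/k-\zeta>0$. Then $\zeta'=k-(k-1)\zeta$ and, for $s>\kappa$,
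\[
S(s)=\frac{k+1}k-De^{-k(s-\kappa)},\qquad\frac{\partial S(s)}{\partial\kappa}=-(1-\zeta)e^{-k(s-\kappa)} .
\]
Let $\kappa+\lambda(\kappa)$ be the smaller of $\tau$ and the time at which $S$ reaches $1$. This time is nondecreasing in $\kappa$, so $\lambda'\ge-1$. Both $\lambda$ and $I$ are locally Lipschitz, and
\[
I'(\kappa)=2(1-\zeta)e^{-2\kappa}\int_0^\lambda e^{-(k+2)w}\Big(\frac{k+2}k-2De^{-kw}\Big)dw .
\]
So $I'(\kappa)$ has the sign of $(k+2)/k-2D\omega(\lambda)$, where
\[
\omega(\lambda):=\frac{\int_0^\lambda e^{-(2k+2)w}dw}{\int_0^\lambda e^{-(k+2)w}dw}.
\]
The derivative of $z/(e^z-1)$ lies in $[-1/2,0]$ for $z>0$. Hence
\[
-\frac{\omega'(\lambda)}{\omega(\lambda)}=\frac{k+2}{e^{(k+2)\lambda}-1}-\frac{2k+2}{e^{(2k+2)\lambda}-1}\in\Big[0,\frac k2\Big],
\]
and so $\frac d{d\kappa}\ln\omega(\lambda(\kappa))\le k/2$. On the other hand,
\[
\frac d{d\kappa}\ln D=-k\,\frac{k-(k-1)\zeta}{k+1-k\zeta}\le-\frac k2,
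\]
because $k-1\ge(k-2)\zeta$. Thus $D\omega(\lambda)$ is nonincreasing in $\kappa$, and $I'$ can change sign only from negative to positive. The maximum of $I$ is therefore attained at $0$ or at $\bar\kappa$.\done

\section{Proof of Theorem \ref{thm4}}\label{F}
Here $U\equiv1$. Adding an idle player shows that $v_N(1,1)$ is nondecreasing. For $N=2$, one has $u_i\le1$ and hence $S'\le2-S$, with equality at full rate. This gives $v_2(1,1)=1-2/e$. Put $\xi:=1-e^{-1/2}$.

\emph{Step 1: lower bound for the limit.} Take $N$ so large that $\tau_{N-2}<1/2$. Let players $1$ and $2$ run alone at full rate until time $1/2$, when $u_1=u_2=\xi$. Next let only the other players run at full rate. Their total usage divided by $1-2\xi$ solves (\ref{eq:S}) with $n\equiv N-2$, so the overall sum reaches $1$ after a further time $\tau_{N-2}$. Finally let players $1$ and $2$ run alone again. The additional usage $z$ of each satisfies $z'=\xi-z$. Thus
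\[
v_N(1,1)\ge2\xi\big(1-e^{-1/2+\tau_{N-2}}\big)\longrightarrow2\xi^2 .
\]

\emph{Step 2: the overuse is at most an inner product of two paths.} Take a fluid path with $S(1)>1$. Choose $\tau$ with $S(\tau)=1$, and put $\bar\tau:=1-\tau$. The increments $z(s):=u(\tau+s)-u(\tau)$, $0\le s\le\bar\tau$, satisfy
\begin{equation}\label{eq:primal}
z_i'+\sum_{j\ne i}z_j\le u_i(\tau)\quad\text{whenever }z_i'>0 .
\end{equation}
Let $\chi_i(s)$ be the indicator of $z_i'(s)>0$. Let $\tilde u$ solve
\[
\tilde u_i'(s)=\chi_i(\bar\tau-s)\Big[1-\sum_{j\ne i}\tilde u_j(s)\Big]_+,\qquad\tilde u(0)=0,
\]
on $[0,\bar\tau]$. The right-hand side is measurable in time and Lipschitz in the state, so the solution exists. Extended as a constant, it is a fluid path.

Put $y_i(s):=\tilde u_i'(\bar\tau-s)$. Where $z_i'(s)=0$, one has $y_i(s)=0$. Where $z_i'(s)>0$, one has $y_i(s)+\sum_{j\ne i}\int_s^{\bar\tau}y_j\ge1$. By Fubini's theorem and (\ref{eq:primal}),
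\begin{align*}
S(1)-1=\sum_i\int_0^{\bar\tau}z_i'\,ds
&\le\sum_i\int_0^{\bar\tau}z_i'(s)\Big(y_i(s)+\sum_{j\ne i}\int_s^{\bar\tau}y_j\Big)ds\\
&=\sum_i\int_0^{\bar\tau}y_i\Big(z_i'+\sum_{j\ne i}z_j\Big)ds
\le\langle u(\tau),\tilde u(\bar\tau)\rangle .
\end{align*}
Lemma \ref{lem3}, applied to both paths, gives
\begin{equation}\label{eq:product}
S(1)-1\le e\sup_{n,k}h_n(\tau)h_k(1-\tau)\le\frac e4\sup_{n,k}H_{nk}(\tau)^2,\qquad H_{nk}(\tau):=h_n(\tau)+h_k(1-\tau).
\end{equation}

\emph{Step 3: the pair $(2,2)$ is the worst.} Each $H_{nk}$ is concave on $[0,1]$. By symmetry, $\max H_{22}=2h_2(1/2)>0.6749$ and $\max H_{11}=e^{-1/2}<0.607$. For the other pairs, assume $n\ge k$ without loss of generality.

For $n\ge2$, the maximum $h_n(\tau_n)=n^{-(n+1)/(2n-2)}$ decreases in $n$, since its logarithm is $-x\coth x$ with $x=\frac12\ln n$. Hence
\[
h_1\le0.368,\quad h_2\le0.354,\quad h_3\le0.334,\quad h_4\le0.315,\quad h_n\le0.300\ \ (n\ge5).
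\]
This gives $H_{nk}\le0.669$ if $n\ge5$, if $n=4$ and $k\ge2$, or if $n=k=3$. Four pairs remain. Concavity gives $\max H_{nk}\le H_{nk}(s_0)+|H_{nk}'(s_0)|$ for every $s_0\in[0,1]$, and substitution gives the following bounds.
\begin{center}
\begin{tabular}{cccc}
\hline
$(n,k)$ & $s_0$ & $H_{nk}(s_0)\le$ & $|H_{nk}'(s_0)|\le$\\
\hline
$(2,1)$ & $0.440$ & $0.645$ & $0.012$\\
$(3,1)$ & $0.400$ & $0.649$ & $0.018$\\
$(4,1)$ & $0.350$ & $0.645$ & $0.006$\\
$(3,2)$ & $0.448$ & $0.673$ & $0.001$\\
\hline
\end{tabular}
\end{center}
So $H_{nk}\le0.674$ for every pair other than $(2,2)$. By (\ref{eq:product}), $S(1)-1\le e\,h_2(1/2)^2=2\xi^2$ for every $N$.\done

\section{Proof of Theorem \ref{thm5}}\label{G}
Let the game equal $\Gamma^0$ for $t\le T/2$, and let $J_{1,t}(x)=x_1$ and $J_{2,t}=0$ afterwards. Since $x_2^*=0$ and actions are nonnegative, the hypothesis gives $\E\sum_{t\le T/2}x_{2,t}=o(T)$.

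Put $\xi:=\frac1T\sum_{t>T/2}x_{1,t}$. In the first half $G_{1,t}\le1/4$, so comparison with $y=0$ gives $\overline{Reg}_1^\theta(T)\ge(\xi-1/8)T$. Also $\ell_2\ge1/2-\xi$, and $x_2/20\le G_{2,t}(x)\le x_2/10$ in the first half. Comparison with $y=[\ell_2]_+$ gives
\[
\E\big[\overline{Reg}_2^\theta(T)\big]\ge\frac{\theta T}{40}\Big(\frac12-\E[\xi]\Big)-o(T).
\]
Therefore
\[
\E\big[\overline{Reg}_2^\theta(T)\big]+\frac\theta{40}\E\big[\overline{Reg}_1^\theta(T)\big]\ge\frac{3\theta T}{320}-o(T).
\]
The claim follows because $\frac3{320}\cdot\frac{40}{41}>\frac1{110}$.\done

\section{Proof of Theorem \ref{thm6}}\label{H}
Put $\epsilon:=M\delta(1+2L/r)=\mathcal O(T^{-1/4})$. Replacing $x\in\Omega_i$ by $\pi_i(x)+\delta w$ with $\|w\|\le1$ changes the cost of player $i$ and each entry of $c_i$ by at most $\epsilon$. The proof of Lemma \ref{lem1} applies to any played sequence. Hence
\[
c_i(\hat x_{i,t})\le\theta[\ell_{i,t}]_++(\epsilon+2\Delta/T)\one,
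\]
and Lemma \ref{lem2} gives the violation bound.

For the regret, let $f_t(x)$ be the mean of $J_{i,t}(\pi_i(x)+\delta w,\hat x_{-i,t})$ over $w$ in the unit ball. This function is convex and lies within $\epsilon$ of $J_{i,t}(\cdot,\hat x_{-i,t})$. By \cite{flaxman}, the gradient at $x$ of the mean of a Lipschitz function $f$ over a ball of radius $\delta$ in $\mathbb R^{n_i}$ is $(n_i/\delta)\E[f(x+\delta w)w]$, with $w$ uniform on the unit sphere. To cover boundary points, extend $J_{i,t}(\cdot,\hat x_{-i,t})$ to a convex Lipschitz function on $\mathbb R^{n_i}$.

Given the past and the other players' current perturbations, $\hat V_{i,t}$ therefore has mean $\nabla f_t(x_{i,t})$. Also $\|\hat V_{i,t}\|\le M_i:=n_iL/\delta$. So $\zeta_t:=\nabla f_t(x_{i,t})-\hat V_{i,t}$ is a martingale difference sequence with $\E\|\zeta_t\|^2\le M_i^2$.

The stepsize equals $L/(M_i\sqrt T)$, so (\ref{eq:ogd}) holds on every sample path with $\hat V_{i,t}$ and $M_i$ in place of $V_{i,t}$ and $M$. By convexity of $f_t$ and $\|y\|\le L$,
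\[
Reg_i^\theta(T)\le3\epsilon T+LM_i\sqrt T+\sum_{t=1}^T\langle\zeta_t,x_{i,t}\rangle+L\Big\|\sum_{t=1}^T\zeta_t\Big\| .
\]
The third term has mean zero, and the fourth has mean at most $LM_i\sqrt T$. Thus $\E[Reg_i^\theta(T)]\le3\epsilon T+2n_iL^2\sqrt T/\delta=\mathcal O(T^{3/4})$.\done

\end{document}
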